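# Characterizing Unavoidable Loops in Planning with Primary Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Planners commonly discard plans that visit a state twice. We ask whether this is safe for a planner restricted to primary effects, provided that the selection of primary effects is complete. It is not. With $n$ atoms, a complete selection may force $\Theta(2^n)$ visits to a single state and plans of length $\Theta(3^n)$, although there are only $2^n$ states. If operators always change the atoms they affect, the worst case is exactly $n$ visits. We also prove that deciding whether loop checking is safe is NEXP-complete. This holds even if the selection is complete, its greatest cost increase is arbitrarily close to 1, and the whole domain has only one side effect.

## 1 Introduction

### 1.1 Primary Effects and Loop Checking

A primary-effect restricted planner uses an operator only for the sake of certain designated effects. Fink and Yang [1993; 1997] formalized this restriction through *primary-effect justified* plans. They called a selection of primary effects *complete* if every solvable problem has such a plan, and measured the loss of plan quality by the *greatest cost increase*.

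A second way to reduce search is to reject plans that return to an earlier state. This check is standard [Ghallab *et al.*, 2004]. It is used, for example, in PRODIGY [Veloso *et al.*, 1995], which also supports primary effects. On its own it is harmless, since a loop can be cut out of any plan. With primary effects, however, the steps inside a loop may be the only reason why an earlier step is justified. We study whether the two techniques can be combined.

Interference between pruning methods is known elsewhere. The closest work is that of Holte [2013] and Holte and Burch [2014], who showed that move pruning can be unsafe together with duplicate detection and gave conditions for safety. Move pruning removes redundant operator sequences and is designed to retain a least-cost path. Primary effects may instead make redundant steps obligatory. To our knowledge, the extent of this phenomenon and the complexity of detecting it have not been studied.

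### 1.2 Overview of the Results

First, we determine how much looping a complete selection can force. The answer is exactly $n$ visits to a state when every effect reverses a precondition (Theorem 1), and $\Theta(2^n)$ visits in general (Theorem 2). The second construction also shows that the largest finite cost increase with unit costs is $\Theta(3^n)$.

Second, we show that it is NEXP-complete to decide whether a complete selection remains complete under loop checking (Theorem 3). The same holds for deciding whether one given problem has a loop-free justified plan. With either restriction alone, plan existence is in PSPACE.

Our reduction uses two known ideas. One is the encoding of constraints by a choosing path and a checking path that must not meet [Even *et al.*, 1976]; related hardness results for simple paths appear in [Fortune *et al.*, 1980] and [Mendelzon and Wood, 1995]. The other is the rise from NP to NEXP on succinctly described graphs [Papadimitriou and Yannakakis, 1986]. Our task is to enforce the two paths with a single side effect, while controlling the behavior of *every* initial state and *every* goal.

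## 2 A Motivating Example

### 2.1 Planning Domain

Take the robot domain of [Fink and Yang, 1993], with only two rooms and no ball. The atom $r$ says that the robot is in Room 2 rather than Room 1, and $d$ says that there is a door between the rooms. We keep the costs and primary effects of that paper's Section 2.

| operator | preconditions | effects | primary | cost |
|---|---|---|---|---|
| *go*(1,2) | $\neg r, d$ | $r$ | $r$ | 2 |
| *go*(2,1) | $r, d$ | $\neg r$ | $\neg r$ | 2 |
| *break*(1,2) | $\neg r$ | $r,d$ | $d$ | 4 |
| *break*(2,1) | $r$ | $\neg r,d$ | $d$ | 4 |

### 2.2 The Loop Problem

Suppose that the robot is in Room 1, there is no door, and the goal is $\{r\}$. The plan (*break*(1,2)) is not justified, because nothing needs the door. The plan (*break*(1,2), *go*(2,1), *go*(1,2)) is justified. Apart from this problem and its mirror image, every solvable problem has a justified optimal plan. Thus the selection is complete, and its greatest cost increase is 2.

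Every solution of our problem begins with *break*(1,2), which produces the state $\{r,d\}$. Every solution also ends in this state. A justified solution has more than one step, so it contains a loop. Loop checking therefore rejects all justified solutions.

## 3 Formalizing Loop Checking

### 3.1 Justified and Loop-Free Plans

A domain has $n\ge1$ atoms and finitely many ground operators. A *state* contains one literal of each atom, and a *goal* is any consistent set of literals. An operator $\alpha$ has consistent sets of literals $Pre(\alpha)$ and $Eff(\alpha)$, and a positive cost. It *mentions* the atoms that occur in these sets. A *selection* specifies primary effects $Prim(\alpha)\subseteq Eff(\alpha)$; the other effects are *side effects*. A domain is *strict* if the negation of each effect of each operator is a precondition of that operator.

A *problem* consists of an initial state $S_0$ and a goal $G$. A correct plan $(\alpha_1,\dots,\alpha_L)$ for it *visits* states $S_0,\dots,S_L$, and is *loop-free* if they are distinct. The *need sets* of a plan are obtained by the usual regression of the goal:

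$$N_L=G,\qquad N_{i-1}=(N_i\setminus Eff(\alpha_i))\cup Pre(\alpha_i).$$

An effect of $\alpha_i$ is *needed* if it belongs to $N_i$. Equivalently, it is a goal literal or a precondition of a later step, and no step in between achieves it. The following definition therefore agrees with the primary-effect justification of [Fink and Yang, 1993].

**Definition 1** *A step is* justified *if one of its primary effects is needed. A plan is* justified *if it is correct and all its steps are justified.*

**Definition 2** *A selection is* complete *if every solvable problem has a justified plan. It is* loop-safe *if every solvable problem has a loop-free justified plan.*

The *greatest cost increase* is the least $C\geq1$ such that every solvable problem has a justified plan costing at most $C$ times the optimum. Our results concern these classes of plans, rather than the search procedure of a particular system.

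### 3.2 Upper Bounds

We begin with some elementary facts about regression.

**Lemma 1**

*(a) A plan is correct if and only if $N_0\subseteq S_0$ and, for each $i$, no effect of $\alpha_i$ contradicts a literal of $N_i$. In this case $N_i\subseteq S_i$ for all $i$.*

*(b) A suffix of a justified plan is justified from the state in which it starts.*

*(c) An optimal plan is loop-free, and each of its steps has a needed effect.*

*(d) In a correct plan of a strict domain, an effect is needed if and only if its atom is mentioned by the goal or by a later step.*

**Proof** (a) In a correct plan, downward induction gives $N_i\subseteq S_i$, and we also have $Eff(\alpha_i)\subseteq S_i$. Conversely, suppose that $N_{i-1}\subseteq S_{i-1}$ and no effect of $\alpha_i$ contradicts $N_i$. Then $\alpha_i$ is applicable and $N_i\subseteq S_i$, so upward induction gives correctness.

(b) The steps of the suffix keep their need sets.

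(c) A loop could be deleted. So could a step $\alpha_i$ without needed effects, since then $N_i\subseteq N_{i-1}\subseteq S_{i-1}$.

(d) By strictness, the atoms of $N_{i-1}$ are those of $N_i$ together with those mentioned by $\alpha_i$. Since $N_i\cup Eff(\alpha_i)\subseteq S_i$, an effect belongs to $N_i$ whenever its atom occurs there. □

**Lemma 2** *The need sets of a cheapest justified plan are distinct. Such a plan has fewer than $3^n$ steps and visits each state at most $2^n$ times. In a strict domain, it visits each state at most $n$ times.*

**Proof** If $N_i=N_j$ with $i<j$, delete steps $i+1,\dots,j$. The remaining steps keep their need sets, so by Lemma 1(a) we obtain a cheaper justified plan. The general bounds follow because there are $3^n$ consistent sets of literals, of which $2^n$ are contained in a given state.

In a strict domain, the atom sets of the $N_i$ form a chain. If the plan is nonempty, so is its goal, and the chain has at most $n$ distinct members. A state contains only one need set with a given set of atoms. □

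Thus a backward search may safely reject a need set that *equals* another on the same branch. This rule makes the search finite and preserves all cheapest justified plans.

## 4 The Number of Unavoidable Loops

We now show that complete selections attain the bounds of Lemma 2.

### 4.1 Strict Domains

**Theorem 1** *For every $n\ge2$, there is a strict domain with $n$ atoms, $2n-1$ operators, and a complete selection, in which every justified plan for some solvable problem visits one state at least $n$ times.*

**Proof** The atoms are $y_1,\dots,y_n$. For $i<n$, the operators $on_i$ and $off_i$ have the single effects $y_i$ and $\neg y_i$, respectively, and these effects are primary. Each requires the opposite value of $y_i$, and also $\neg y_j$ for all $j\le i+1$ with $j\ne i$. The operator *break* requires all atoms to be true and makes them all false. Its only primary effect is $\neg y_n$.

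Let $Z$ be the all-false state. No operator produces the all-true state, so *break* can occur only as a first step.

*Completeness.* Consider an optimal plan that is not justified. By Lemma 1(c), its only unjustified step is an initial *break*, with a needed effect $\neg y_i$, $i<n$. Insert

$$on_{n-1},\ off_{n-1},\ \dots,\ on_i,\ off_i$$

after this step. The inserted sequence leads from $Z$ to $Z$. The goal or the rest of the plan mentions $y_i$, and both $on_j$ and $off_j$ mention $y_j$ and $y_{j+1}$. By Lemma 1(d), the new plan is justified.

*Lower bound.* Consider a justified plan from the all-true state to the goal $\{\neg y_1\}$. Its first step is *break*, the only applicable operator. Let $t_j$ be the last step that changes $y_j$, so that $t_n=1$.

Suppose that $t_n<\dots<t_j$ for some $j\ge2$. The only primary effect of step $t_j$ is on $y_j$, so a later step mentions $y_j$. That step changes some $y_i$ with $i<j$. Hence $i=j-1$, and the step requires $\neg y_j$. It follows that $t_{j-1}>t_j$ and that $y_j$ stays false after step $t_j$.

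By induction, $t_n<\dots<t_1$. The goal ensures that $y_1$ is also false after step $t_1$. Immediately after any step $t_j$, the atoms $y_j,\dots,y_n$ are therefore false. So are $y_1,\dots,y_{j-1}$, by the definition of the operators. All these $n$ steps end in $Z$. □

### 4.2 General Domains

In a general domain, regression can remove an atom from the need set. An atom then has three possible conditions: absent, needed true, and needed false. We use them as the digits of a ternary counter. A primary effect can test that a literal is needed, but no operator can test that an atom is absent. We arrange that the resulting mistakes never increase the counter, as in lower bounds for lossy machines [Schnoebelen, 2002].

**Theorem 2** *For every $n\ge4$, there is a domain with $n$ atoms, $4n-5$ unit-cost operators, and a complete selection, in which some problem has a one-step solution, while every justified solution*

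1. *has at least $3^{n-3}$ steps, and*
2. *visits one state at least $2^{n-3}$ times.*

**Proof** Let $m=n-2$. The atoms are $w,x_0,\dots,x_m$. Put

$$T_j=\{\neg x_0,\dots,\neg x_{j-1},x_j\},\qquad I=T_m\cup\{\neg w\},\qquad g=\{x_0,\neg w\}.$$

The sets $T_j$ are mutually exclusive. In the table, $1\le j<m$ and $0\le i\le m$.

| operator | preconditions | effects | primary |
|---|---|---|---|
| *start* | $T_1,\neg w$ | $x_0$ | all |
| $look_j$ | $x_0,x_{j+1},\neg w$ | $T_j$ | all |
| $flip_j$ | $x_0,\neg x_{j+1},\neg w$ | $T_j,x_{j+1}$ | $x_{j+1}$ |
| $shift_j$ | $T_{j+1},\neg w$ | $x_j,\neg x_{j+1}$ | $\neg x_{j+1}$ |
| *reset* | none | $I$ | all |
| *open* | $g$ | $w,\neg x_0,\dots,\neg x_m$ | all |
| $set_i$ | $w$ | $x_i$ | all |
| *close* | $w$ | $\neg w$ | all |
| *jump* | none | $x_0$ | none |

The problem is $(I,g)$, which *jump* solves in one step. We call the operators in the first four rows *counting* operators, and give *start* the index 0. A counting operator with index $j$ leaves $T_j$ true and mentions no $x_i$ with $i>j+1$. Note also that the need set before any occurrence of *open* in a correct plan is exactly $g$, because *open* affects every atom.

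*The counter.* A *configuration with pointer* $j$, where $0\le j\le m$, is a set $\{\neg w\}\cup T_j\cup D$. Here $D$ is a consistent set of literals over the atoms $x_i$ with $i>\max(j,1)$. For $2\le i\le m$, define

$$d_i=\begin{cases}2&\text{if } i\le j \text{ or } \neg x_i\in D,\\ 1&\text{if } x_i\in D,\\ 0&\text{otherwise.}\end{cases}$$

The *value* of the configuration is $\sum_{i=2}^m d_i3^{i-2}$. Thus $g$ has pointer 0 and value 0. The only configuration with pointer $m$ is $I$, with value $3^{m-1}-1$.

Suppose that the need set after a justified counting step is a configuration with pointer $j<m$. The step must have index $j$. Regressing through it gives another configuration, as follows.

| step | possible when | new pointer | new digits |
|---|---|---|---|
| *start* | $j=0$ | 1 | unchanged |
| $look_j$ | $d_{j+1}\in\{0,1\}$ | 0 | $d_{j+1}=1$, lower digits 0 |
| $flip_j$ | $d_{j+1}=1$ | 0 | $d_{j+1}=2$, lower digits 0 |
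| $shift_j$ | $d_{j+1}=2$ | $j+1$ | unchanged |

The condition for $look_j$ holds because this operator leaves $x_{j+1}$ true. The conditions for $flip_j$ and $shift_j$ say that their primary effects are needed.

At pointer $j$, all digits below $d_{j+1}$ equal 2. Hence $flip_j$ increases the value by exactly 1, and so does $look_j$ when $d_{j+1}=0$. No other move increases the value.

*Completeness.* Regress from $g$, using *start* at pointer 0 and otherwise using $look_j$, $flip_j$, or $shift_j$ according as $d_{j+1}$ is 0, 1, or 2. Each move either increases the value, or preserves it and increases the pointer. The process therefore ends at $I$. By Lemma 1(a), the reversed sequence of moves is a justified plan $\Pi^*$ for $(I,g)$.

Now take any initial state and any nonempty goal $G$. Execute *reset*, $\Pi^*$, and *open*. Then execute $set_i$ for each $x_i\in G$, and finally *close* if $\neg w\in G$. This plan is correct, and the steps after *open* achieve goal literals. If there is such a step, the effect $w$ of *open* is needed. Otherwise $G\subseteq Eff(open)$, so *open* is again justified. The need sets after and before $\Pi^*$ are $g$ and $I$, which justifies $\Pi^*$ and *reset*.

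*Length.* Take any justified plan for $(I,g)$. Start at the earliest position whose need set is $g$, and move backward.

Suppose that the current need set is a configuration with pointer $j<m$. It contains $x_j\notin I$, so there is a preceding step. This step is not *jump*, which is never justified. It is not *reset*, *open*, or $set_i$, since these leave $x_j$ false or $w$ true. Nor is it *close*, which would require an earlier *open* and hence an earlier need set $g$. Thus it is a counting step.

Consequently, we follow the moves of the table until we reach $I$. The value goes from 0 to $3^{m-1}-1$ and never rises by more than 1. Every value in this range therefore occurs. Its first occurrence has pointer 0, and the next move is *start*. This gives at least $3^{m-1}=3^{n-3}$ steps.

*Repeated visits.* We have just seen that every value occurs with pointer 1. Consider such a position for a value whose digits all lie in $\{0,1\}$. The state there contains $\neg w$, $\neg x_0$, $x_1$, and every $x_i$ with $d_i=1$.

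Suppose that $d_i=0$. Continue backward to the first position with pointer $i-1$, possibly the current one. It exists because the pointer rises by at most 1 at a time. The steps passed on the way do not mention $x_i$, so $d_i$ is still 0. The next move must therefore be $look_{i-1}$, which leaves $x_i$ true. Hence $x_i$ is also true at the position we started from.

All $2^{m-1}=2^{n-3}$ such values thus occur in the same state, $\{\neg w,\neg x_0,x_1,\dots,x_m\}$. □

Together with Lemma 2, this shows that the largest cost increase of a complete selection with $n$ atoms and unit costs lies between $3^{n-3}$ and $3^n$.

## 5 Complexity of Deciding Loop Safety

The existence of a justified plan can be decided in polynomial space, by guessing its steps backward while storing only the current need set, and applying Savitch's theorem. Ordinary plan existence, which is the same as loop-free plan existence, is PSPACE-complete [Bylander, 1994]. By enumerating all problems, we can also test the completeness of a selection in polynomial space. The combination of the two restrictions behaves differently.

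**Theorem 3** *The following questions are NEXP-complete.*

**[Existence]** *Does a given problem have a loop-free justified plan?*

**[Safety]** *Is a given selection loop-safe?*

*For every fixed $\epsilon>0$, both remain NEXP-hard for strict domains with a complete selection, greatest cost increase at most $1+\epsilon$, and exactly one side effect in the entire domain.*

The last two restrictions cannot be tightened. If there are no side effects, or if the greatest cost increase is 1, every solvable problem has a justified optimal plan. The selection is then loop-safe by Lemma 1(c).

### 5.1 The Tiling Domain

We use the following NEXP-complete problem [Börger *et al.*, 1997, Section 6.1]. We are given a finite set of tiles, horizontal and vertical compatibility relations, and a word of $k\ge1$ tiles. The question is whether the $2^k\times2^k$ torus has a compatible tiling whose first row begins with the word.

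We may instead prescribe only one tile $\tau_0$ at the origin, with $k$ given in unary. To do so, add a fresh copy of the tile at each position of the word. Give the copies the compatibilities of their originals, but forbid any right neighbor of the $i$th copy other than the $(i+1)$st copy, for $i<k$.

Number the forbidden horizontal and vertical pairs by $e=1,\dots,E$, where we may assume $E\ge1$. Each pair has two *slots*, $(e,0)$ and $(e,1)$. A slot $\sigma$ has a tile $\tau_\sigma$ and an offset $\delta_\sigma$. The offset is $(0,0)$ for the first slot, and $(1,0)$ or $(0,1)$ for the second. An assignment $f$ of tiles to cells is a *tiling* if it puts $\tau_0$ at the origin and

$$\text{for every cell } p \text{ and every } e,\text{ some slot } \sigma \text{ of } e \text{ has } f(p+\delta_\sigma)\ne\tau_\sigma. \tag{$*$}$$

**Atoms** A *register* of $2k$ atoms stores a cell $p$. We write $\mathbf 0$ and $\mathbf 1$ for its all-false and all-true values, and $succ(p)$ for the binary successor. Logarithmically many *code* atoms store one of the following nodes:

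- *outer* nodes: *erase*, *write*, *pick*, *next*, and $r_\sigma$ for each slot;
- *inner* nodes: *done*, $c_1,\dots,c_{E+1}$, and $o_\sigma$ for each slot.

We give *done* and $c_{E+1}$ complementary codes. There are two further atoms, $b$ and $h$.

A *mode* is any assignment to the code atoms, $b$, and $h$; there are polynomially many modes. The mode of a node has that node's code, has $h$ false, and has $b$ true exactly if the node is inner. We write $\langle q,p\rangle$ for the state with the mode of node $q$ and register $p$.

**Instructions** An instruction from node $q$ to node $q'$ requires the full code of $q$ and flips the code atoms on which $q'$ differs. It treats $b$ and $h$ as follows.

| kind | preconditions | effects |
|---|---|---|
| outer $\to$ outer | $\neg b,\neg h$ | none |
| outer $\to$ inner | $\neg b,\neg h$ | $b$ |
| outer $\Rightarrow$ inner | $\neg b,\neg h$ | $h$ |
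| inner $\to$ outer | $b,\neg h$ | $\neg b$ |
| inner $\to$ inner | $b$ | none |

An instruction marked $\Rightarrow$ is completed by a shared operator *enter*, with preconditions $\{\neg b,h\}$ and effects $\{b,\neg h\}$. **The effect $b$ of *enter* is the only side effect in the domain.**

The instructions are listed below. They leave the register unchanged unless an update is given.

1. $erase\to pick$, if $p=\mathbf 0$.
2. For each tile $\tau$, let $\sigma_1,\dots,\sigma_s$ be the slots with that tile. The *track* of $\tau$ is
$$pick\to r_{\sigma_1}\Rightarrow o_{\sigma_1}\to r_{\sigma_2}\Rightarrow o_{\sigma_2}\to\cdots\to r_{\sigma_s}\Rightarrow o_{\sigma_s}\to next.$$
If $s=0$, it is just $pick\to next$. Its first instruction requires $p\ne\mathbf 0$ unless $\tau=\tau_0$.
3. $next\to pick$ with $p:=succ(p)$, if $p\ne\mathbf 1$; and $next\to c_1$ with $p:=\mathbf 0$, if $p=\mathbf 1$.
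4. For each slot $\sigma$ of each pair $e$: $c_e\to o_\sigma$ with $p:=p+\delta_\sigma$, and $o_\sigma\to c_{e+1}$ with $p:=p-\delta_\sigma$.
5. $c_{E+1}\to c_1$ with $p:=succ(p)$, if $p\ne\mathbf 1$; and $c_{E+1}\to done$ with $p:=\mathbf 0$, if $p=\mathbf 1$. We call the latter *finish*.
6. $erase\Rightarrow done$ and $done\to write$, both if $p=\mathbf 0$. We call the latter *leave*.

Each instruction is implemented by $O(k)$ strict operators. An increment or decrement uses one operator for each carry pattern, and the test $p\ne\mathbf 0$ uses one for each register atom. Omitting the overflow pattern of $succ$ enforces $p\ne\mathbf 1$.

**Service operators** Each of the following operators requires a full mode. Its effects are only the atoms that it flips, and it requires their old values.

- For every mode except that of *erase*, an *abort* operator changes it to the mode of *erase*.
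- In the mode of *erase*, a *clear* operator for each register atom makes it false.
- In the mode of *write*, a *set* operator for each register atom makes it true.
- For every code $q$, including unused codes, $land_q$ changes the mode of *write* to the mode with code $q$, $b$ true, and $h$ false.

The operator *enter* costs $K=(4k+5)\lceil1/\epsilon\rceil$, and all other operators cost 1. The domain is strict and can be constructed in polynomial time.

We shall use four features of the construction:

- Every operator has a primary effect.
- Only the inner-to-inner instructions do not mention $h$.
- The instructions $erase\to pick$, $next\to c_1$, and *leave* mention every atom.
- *finish* mentions every atom except $h$, and flips all code and register atoms.

### 5.2 The Distinguished Problem

Let $I=\langle erase,\mathbf 0\rangle$, $F=\langle done,\mathbf 0\rangle$, and $G_0=F\setminus\{\neg h\}$. The problem $(I,G_0)$ is always solvable, by $erase\Rightarrow done$ followed by *enter*.

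**Lemma 3** *The problem $(I,G_0)$ has a loop-free justified plan if and only if a tiling exists.*

**Proof** Given a tiling $f$, we construct a plan $\Pi_f$. It moves to *pick* and, for each cell $p$ in order, follows the track of $f(p)$. It then moves to $c_1$. For each $p$ and $e$, it passes from $c_e$ to $c_{e+1}$ through a slot supplied by $(*)$. It ends with *finish*.

Neither of the two phases repeats a state, and they could share only a state $\langle o_\sigma,p'\rangle$. The first phase visits this state only if $f(p')=\tau_\sigma$, and the second only if $f(p')\ne\tau_\sigma$. Thus $\Pi_f$ is loop-free.

By Lemma 1(d), all steps before $next\to c_1$ are justified. The remaining steps before *finish* change code atoms, which *finish* mentions. Finally, *finish* achieves goal literals. Note that only this last observation uses the goal.

Conversely, let $\Pi$ be a loop-free justified plan. The mode of *erase* can be left only from $I$, so $\Pi$ contains no *abort*. No state reachable from $I$ has both $b$ and $h$ true, so $\Pi$ ends in $F$. It cannot visit $F$ earlier, so it does not use *leave* and never reaches the mode of *write*. Thus $\Pi$ consists of instructions, with each $\Rightarrow$ followed by *enter*.

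Consider the last step that mentions $h$. All later steps are inner-to-inner instructions, so $b$ is true after it. This step is therefore either *enter* or $next\to c_1$. It cannot be *enter*, whose only primary effect would not be needed. So it is $next\to c_1$.

The rest of $\Pi$ goes from $\langle c_1,\mathbf 0\rangle$ to $F$ using only instructions 4 and 5. It visits every state $\langle c_e,p\rangle$. For every $p$ and $e\le E$, it also visits $\langle o_\sigma,p+\delta_\sigma\rangle$ for some slot $\sigma$ of $e$.

Since $\Pi$ is loop-free, its part before $next\to c_1$ avoids *done* and all the nodes $c_e$. This part therefore follows one entire track for each cell. Let $f(p)$ be the tile of the track at $p$. Then $f(\mathbf 0)=\tau_0$, and this part visits $\langle o_\sigma,p'\rangle$ whenever $f(p')=\tau_\sigma$. The rest of $\Pi$ avoids these states, which proves $(*)$. □

### 5.3 All Other Problems

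**Lemma 4** *Suppose that a problem $(S,G)$ has an optimal plan that is not justified. Then this plan costs at least $K$, and the problem has a justified plan costing at most $K+4k+5$. If a tiling exists, the problem also has a loop-free justified plan.*

**Proof** By Lemma 1(c), the unjustified step is *enter*, so the optimal cost is at least $K$. By Lemma 1(d), neither $G$ nor any later step mentions $h$. The later steps are therefore inner-to-inner instructions. It follows that $G$ is nonempty, does not mention $h$, and holds in some state with $b$ true and $h$ false.

Let $R(S)$ be the plan that leads from $S$ to $I$ by aborting, if necessary, and clearing the register. For a state $V$ with code $q$, $b$ true, and $h$ false, define the *detour* to $V$ as

$$R(S),\quad erase\Rightarrow done,\quad enter,\quad leave,\quad \text{set the true register atoms of } V,\quad land_q.$$

It costs at most $K+4k+4$. All its steps before *leave* are justified, because *leave* mentions every atom.

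*Case 1: $G=\{b\}$ or $G\not\subseteq F$.* Choose a state $V\ne F$ that satisfies $G$, has $b$ true and $h$ false, and makes register atoms true only where $G$ requires it. If $G=\{b\}$, any code other than *done* will do. Otherwise $V\ne F$ is automatic.

Take the detour to $V$, omitting $land_q$ if none of its effects belongs to $G$. The resulting plan achieves $G$, and every step after *leave* has an effect in $G$. If there is such a step, it mentions $b$ and so justifies *leave*. If *leave* is last, then $G\ne\{b\}$, since $land_q$ achieves $b$. In that event $G$ is false before *leave* and true after it, so *leave* is again justified.

The states of this plan after $S$ are distinct. They consist of states in the mode of *erase* with decreasing register, a state with $h$ true, the state $F$, states in the mode of *write* with increasing register, and possibly $V$. If $S$ occurs among them, take the suffix that starts at that occurrence. By Lemma 1(b), we obtain a loop-free justified plan within the cost bound.

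*Case 2: $G\subseteq F$ and $G\ne\{b\}$.* Now $G$ contains a code or register literal, which is an effect of *finish*. Take the detour to $\langle c_{E+1},\mathbf 1\rangle$ and append *finish*. The last step is justified by $G$. It mentions every atom except $h$, so it justifies *leave*, the *set* steps, and the *land* step. The cost is at most $K+4k+5$.

If a tiling $f$ exists, take instead $R(S)$ followed by $\Pi_f$. The plan $\Pi_f$ remains justified for $G$, since *finish* does. Its first step mentions every atom, so $R(S)$ is justified too. The states of $R(S)$ after $S$ are distinct and have the mode of *erase*, whereas $\Pi_f$ has this mode only at its start. Hence only $S$ can be repeated, and passing to a suffix again gives a loop-free justified plan. □

**Proof of Theorem 3** A loop-free plan has fewer than $2^n$ steps, so it can be guessed and checked in exponential time. For Safety, enumerate the $6^n$ problems, determine which are solvable by searching the state graph, and guess a loop-free justified plan for each of those. Thus both questions are in NEXP.

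By Lemma 4, the constructed selection is complete, and its greatest cost increase is at most $1+(4k+5)/K\le1+\epsilon$. Lemma 3 proves the hardness of Existence.

If a tiling exists, every solvable problem either has a justified optimal plan, which is loop-free, or is covered by Lemma 4. The selection is then loop-safe. If no tiling exists, the solvable problem $(I,G_0)$ has no loop-free justified plan. This proves the hardness of Safety. □

## 6 Conclusions

Completeness of a selection does not license loop checking, even in a two-room version of the original robot domain. Allowing polynomially many visits to each state does not restore completeness in general. In strict domains, $n$ visits always suffice, and no smaller allowance does.

Loop safety is also hard to verify in advance. Since NP $\ne$ NEXP, it has no polynomial-size certificates checkable in polynomial time. Unless PSPACE = NEXP, no condition testable in polynomial space characterizes it. A backward planner can avoid the difficulty by checking for repeated need sets instead of repeated states. This check is always safe, but its worst-case search depth of $\Theta(3^n)$ cannot be reduced by any method that must return a justified plan.

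## References

[Börger *et al.*, 1997] Egon Börger, Erich Grädel, and Yuri Gurevich. *The Classical Decision Problem*. Springer, 1997.

[Bylander, 1994] Tom Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69, 1994.

[Even *et al.*, 1976] Shimon Even, Alon Itai, and Adi Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5, 1976.

[Fink and Yang, 1993] Eugene Fink and Qiang Yang. Characterizing and automatically finding primary effects in planning. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 1993.

[Fink and Yang, 1997] Eugene Fink and Qiang Yang. Automatically selecting and using primary effects in planning: theory and experiments. *Artificial Intelligence*, 89, 1997.

[Fortune *et al.*, 1980] Steven Fortune, John Hopcroft, and James Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10, 1980.

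[Ghallab *et al.*, 2004] Malik Ghallab, Dana Nau, and Paolo Traverso. *Automated Planning: Theory and Practice*. Morgan Kaufmann, 2004.

[Holte, 2013] Robert C. Holte. Move pruning and duplicate detection. In *Proceedings of the Canadian Conference on Artificial Intelligence*, 2013.

[Holte and Burch, 2014] Robert C. Holte and Neil Burch. Automatic move pruning for single-agent search. *AI Communications*, 27, pages 363–383, 2014.

[Mendelzon and Wood, 1995] Alberto O. Mendelzon and Peter T. Wood. Finding regular simple paths in graph databases. *SIAM Journal on Computing*, 24, 1995.

[Papadimitriou and Yannakakis, 1986] Christos H. Papadimitriou and Mihalis Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71, 1986.

[Schnoebelen, 2002] Philippe Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. *Information Processing Letters*, 83, 2002.

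[Veloso *et al.*, 1995] Manuela Veloso, Jaime Carbonell, Alicia Pérez, Daniel Borrajo, Eugene Fink, and Jim Blythe. Integrating planning and learning: the PRODIGY architecture. *Journal of Experimental and Theoretical Artificial Intelligence*, 7, 1995.
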